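\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\title{On Toeplitz Tail Dependence Matrices\\ \Large The Volume of the Constraint Polytope}
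\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shyamalkumar and Tao gave $d$ linear inequalities under which a $d\times d$ Toeplitz matrix is a tail dependence matrix (TDM), and asked what fraction of the volume of all Toeplitz TDMs they capture. With $n=d-1$, we show that this fraction is $\left(e^3/(\pi n^3)\right)^{n/2}e^{o(n)}$. We give $d$ other explicit inequalities which capture at least $4^{-n}$ for large $n$, and show that no $d$ sufficient linear inequalities then capture more than $2^{-n}$. These statements follow from our main result: among Toeplitz correlation matrices the TDMs occupy a fraction $e^{-\Delta_n}$ of the volume, where $cn/(\log n\log\log n)\le\Delta_n\le n/(\log n)^{1/50}$ for large $n$. So the two sets have asymptotically equal volume radii. Yet almost no Toeplitz correlation matrix is a TDM, even among those whose principal submatrices of order at most $n^{1/25}$ are all TDMs. For symmetric circulant matrices of prime order $2n+1$ we find the exact power of the logarithm, the corresponding fraction being $\exp(-n/(\log n)^{1+o(1)})$.
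\end{abstract}

\section{Introduction}

For random variables $X_1,X_2$ with continuous distribution functions $F_1,F_2$, the tail dependence coefficient is the limit of $\Pr(F_1(X_1)\le u,F_2(X_2)\le u)/u$ as $u\downarrow0$, when it exists. Collecting these coefficients over the pairs of components of a $d$-dimensional random vector gives its tail dependence matrix (TDM). Every TDM is a correlation matrix. The converse fails, and the difference is hard to describe. Embrechts et al.\ \cite{EHW} and Fiebig et al.\ \cite{FSS} characterized TDMs through Bernoulli vectors, and the latter list the facets of the resulting polytope for $d\le6$. Krause et al.\ \cite{KSSW} designed a membership test based on linear programming, and Jan{\ss}en et al.\ \cite{JNS} proved that membership is NP-complete. It is therefore natural to ask how much is lost by using conditions that are only sufficient, or only necessary.

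Consecutive observations of a stationary time series have a Toeplitz TDM. Put $n=d-1$, and for $\ba\in\R^n$ let $\mathbf T(\ba)=(\alpha_{|i-j|})_{1\le i,j\le d}$, with $\alpha_0=1$. Let $\cP_n$ be the set of $\ba$ for which $\mathbf T(\ba)$ is a TDM, and $\cE_n$ the set for which it is positive semidefinite. Shyamalkumar and Tao \cite[Proposition 2.2]{ST} showed that $\cP_n$ contains the simplex $\cS_n$ defined by the $d$ P\'olya-type inequalities
\begin{equation}\label{polya}
\alpha_n\ge0,\qquad 1-\alpha_1\ge\alpha_1-\alpha_2\ge\cdots\ge\alpha_{n-1}-\alpha_n\ge0 .
\end{equation}
They found that \eqref{polya} covers several parametric families from the literature, and in their concluding section they asked for bounds on $\vol\cS_n/\vol\cP_n$. We know of no earlier answer.

The difficulty lies in the denominator. The volume of $\cE_n$ is classical, see Karlin and Shapley \cite{KS} and, in the present coordinates, Erben \cite{Erben}. Thresholding a Gaussian sequence at zero maps $\cE_n$ into $\cP_n$ by $\alpha_k\mapsto\frac12+\frac1\pi\arcsin\alpha_k$, which gives $\vol\cP_n\ge\pi^{-n}\vol\cE_n$. We show that the true loss is smaller than exponential, but only just: for all large $n$,
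\begin{equation}\label{main}
\frac{cn}{\log n\,\log\log n}\ \le\ \Delta_n:=\log\frac{\vol\cE_n}{\vol\cP_n}\ \le\ \frac{n}{(\log n)^{1/50}} .
\end{equation}

In section 2, we collect the volumes that can be computed exactly. In section 3, we use square waves to construct $d$ sufficient inequalities which improve the volume of \eqref{polya} by a factor $n^{3n/2}e^{O(n)}$, and which are optimal among systems of $d$ inequalities up to a factor $C^n$. In section 4, we prove the left inequality in \eqref{main}. The reason for it is that a typical point of $\cE_n$ has a small average entry, so it could only be realized with sparse exceedance sets, and these do not generate enough volume. In section 5, we prove the right inequality by approximating a typical point of $\cE_n$ with a random rotation of a torus. We then answer the question of \cite{ST}, and show that positive semidefiniteness together with all tests on principal submatrices of order at most $n^{1/25}$ almost never implies that a matrix is a TDM. In section 6, we show that for circulant matrices of prime order the bound of section 4 has the correct power of $\log n$.

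\medskip
\noindent{\bf Notation:} Vectors and matrices are in boldface, $\one_S$ is the indicator vector of $S$, and $c,C$ are positive constants, absolute unless stated otherwise. We write $\T=\R/\Z$, $\T_L$ for its subgroup of order $L$, and $\|\xi\|$ for the distance from $\xi\in\T$ to $0$. Compact groups carry their uniform probability, and a function is identified with the measure having it as density. For a signed measure $\nu$ on $\T$, $\|\nu\|_1$ is its total variation norm and
\[
\widehat\nu=\Big(\int\cos(2\pi k\xi)\,\nu(d\xi)\Big)_{k=1}^n\in\R^n .
\]
The Fej\'er kernel $K_D(\xi)=\sum_{|k|<D}(1-|k|/D)e^{2\pi ik\xi}$ is a probability density. An integer vector is primitive if its entries have greatest common divisor $1$.

\section{Some Exact Volumes}

In this section we recall two known results and the volumes that follow from them. The first is Theorem 3.3 of \cite{EHW}.

\begin{theorem}\label{ehw}
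A $d\times d$ matrix with unit diagonal is a TDM if and only if it equals $\sum_S\lambda_S\one_S\one_S^{\mathsf T}$, where $S$ runs over the nonempty subsets of $\{1,\ldots,d\}$ and all $\lambda_S\ge0$.
\end{theorem}

Let $\cR_n$ be the set of vectors $(\Pr(X_k=1\mid X_0=1))_{k=1}^n$, where $(X_t)_{t\in\Z}$ is a stationary $\{0,1\}$-valued process with $\Pr(X_0=1)>0$. This set is convex: to obtain weights $t_i$, mix the processes with probabilities proportional to $t_i/\Pr(X^{(i)}_0=1)$. By Theorem \ref{ehw},
\[
\cR_n\subseteq\cP_n\subseteq\cE_n\cap[0,1]^n .
\]

In the coordinates $\alpha_{k-1}-\alpha_k$, which preserve volume, \eqref{polya} describes the decreasing nonnegative sequences with sum at most $1$. Hence
\begin{equation}\label{volS}
\vol\cS_n=(n!)^{-2}.
\end{equation}

The second result is the parametrization by partial autocorrelations, together with the Bernstein--Szeg\H{o} approximation. See Sections 1.5 and 1.7 of \cite{Simon}, and also \cite{Erben}.

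\begin{theorem}\label{szego}
There is a diffeomorphism $(\phi_1,\ldots,\phi_n)\mapsto\ba$ from $(-1,1)^n$ onto the interior of $\cE_n$ with the following properties.
\begin{enumerate}
\item[(i)] $\alpha_k$ is a function of $\phi_1,\ldots,\phi_k$ that does not depend on $n$, and $\partial\alpha_k/\partial\phi_k=\prod_{j<k}(1-\phi_j^2)$.
\item[(ii)] Define functions of modulus one on $\T$ by $b_1(\xi)=e^{2\pi i\xi}$ and $b_{k+1}=b_1(b_k-\phi_k)/(1-\phi_kb_k)$. For $h\le n$,
\[
f_h=\prod_{k=1}^h\frac{1-\phi_k^2}{|1-\phi_kb_k|^2}=\prod_{k=1}^h\Big(1+2\sum_{j\ge1}\phi_k^j\operatorname{Re}(b_k^j)\Big)
\]
is an even probability density, and the first $h$ coordinates of $\widehat{f_h}$ are $\alpha_1,\ldots,\alpha_h$.
\end{enumerate}
\end{theorem}

Let $I_i=\int_{-1}^1(1-x^2)^i\,dx=\sqrt\pi\,\Gamma(i+1)/\Gamma(i+3/2)$. Then $(i+1)^{-1/2}\le I_i\le2$ and $I_{i-1}/I_i=(2i+1)/(2i)$. By (i), when $\ba$ is uniform on $\cE_n$ the $\phi_k$ are independent with densities $(1-x^2)^{n-k}/I_{n-k}$, as in \cite{CKS}. Moreover,
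\begin{equation}\label{volE}
V_n:=\vol\cE_n=\prod_{i=0}^{n-1}I_i,\qquad \log V_n=\frac n2\log\frac{\pi e}{n}+O(\log n).
\end{equation}
Again by (i), fixing $\alpha_1,\ldots,\alpha_h$ leaves a section of $\cE_n$ of volume
\begin{equation}\label{fibre}
V_{n-h}\prod_{k\le h}(1-\phi_k^2)^{n-h}\le V_{n-h}\le n^{h/2}V_n .
\end{equation}

We also need the periodic versions of these sets. Put $N=2n+1$ and extend $\alpha_0,\ldots,\alpha_n$ to an even $N$-periodic sequence. Let $\cP_n^\circ$ and $\cE_n^\circ$ be the sets of $\ba$ for which the $N\times N$ circulant matrix $(\alpha_{i-j})$ is a TDM and is positive semidefinite, respectively. Then $\cE_n^\circ$ is the simplex
\begin{equation}\label{circ}
1+2\sum_{k=1}^n\alpha_k\cos(2\pi kl/N)\ge0,\qquad l=0,\ldots,n,
\end{equation}
with vertices $(\cos(2\pi kl/N))_{k=1}^n$. The matrices $\mathbf M=(\cos(2\pi kl/N))_{0\le k,l\le n}$ and $\mathbf Q=\operatorname{diag}(1,2,\ldots,2)$ satisfy $(\mathbf{MQ})^2=N\mathbf I$, so
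\begin{equation}\label{volC}
\vol\cE_n^\circ=\frac{|\det\mathbf M|}{n!}=\frac{N^{(n+1)/2}}{2^n\,n!}=\Big(\frac{e+o(1)}{\sqrt{2n}}\Big)^n .
\end{equation}

\section{Sufficient Conditions from Rotations}

In this section we construct a simplex in $\cP_n$ that is much larger than $\cS_n$. Like all our constructions, it comes from the following observation.

\begin{lemma}\label{rot}
Let $F\subseteq\T^r$ have measure $p>0$, and let $w_\m=p^{-1}|\int_Fe^{2\pi i\m\cdot\mathbf x}d\mathbf x|^2$ for $\m\in\Z^r$. Then $w$ is a symmetric probability on $\Z^r$ with $w_{\mathbf 0}=p$. For any random $\bT\in\T^r$, the measure
\[
\nu=\sum_\m w_\m\operatorname{Law}(\m\cdot\bT)
\]
satisfies $\widehat\nu\in\cR_n$. If $\bT\in\T_{2n+1}^r$, then also $\widehat\nu\in\cP_n^\circ$.
\end{lemma}

\begin{proof}
Let $\mathbf U$ be uniform on $\T^r$ and independent of $\bT$, and let $X_t$ be the indicator of $\{\mathbf U+t\bT\in F\}$. This process is stationary, and in the last case it is $(2n+1)$-periodic. Parseval's identity gives $\E X_0X_k=p\sum_\m w_\m\E\cos(2\pi k\,\m\cdot\bT)$ for all $k$.
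\end{proof}

For $F=[0,1/q)\subset\T$, where $q\ge2$ is an integer, the weights are
\begin{equation}\label{vq}
v_q(0)=\frac1q,\qquad v_q(a)=\frac{q\sin^2(\pi a/q)}{\pi^2a^2}\le\min\Big(\frac1q,\frac{q}{\pi^2a^2}\Big)\quad(a\ne0).
\end{equation}
For a product of such intervals the weights multiply. The case $r=1$, $q=2$, with a fixed frequency $\theta$, is the square wave, a classical example among binary processes (see \cite{Masry} for background). It gives the vector $\mathbf u(\theta)$ with coordinates
\begin{equation}\label{square}
u_k(\theta)=\frac12+\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(2\pi jk\theta)}{j^2}.
\end{equation}
Let $\cW_L$ be the convex hull of $\{\mathbf u(\theta):\theta\in\T_L\}$. Then $\cW_L\subseteq\cR_n$ and $\cW_{2n+1}\subseteq\cP_n^\circ$.

\begin{theorem}\label{simplex}
Let $N=2n+1$, extend $\ba$ periodically as above, and, with $\mu$ the M\"obius function, put
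\[
\beta_k=\frac{\pi^2}8\sum_{j\ge1\text{ odd}}\frac{\mu(j)}{j^2}\,(2\alpha_{jk}-1).
\]
\begin{enumerate}
\item[(i)] $\mathbf T(\ba)$ is a TDM if $\ba$ satisfies the $d$ linear inequalities
\begin{equation}\label{new}
1+2\sum_{k=1}^n\beta_k\cos(2\pi kl/N)\ge0,\qquad l=0,\ldots,n.
\end{equation}
Their solution set is $\cW_N$, and $\vol\cW_N\ge(4/\pi^2)^n\vol\cE_n^\circ$.
\item[(ii)] If the solution set of at most $d$ linear inequalities lies in $\cP_n$, then its volume is at most $(n+1)^{(n+1)/2}/(2^nn!)$.
\end{enumerate}
\end{theorem}

\begin{proof}
On even $N$-periodic sequences define $(\mathbf D_j\mathbf x)_k=x_{jk}$. These maps fix the coordinate $x_0$, do not increase the maximum norm, and satisfy $\mathbf D_i\mathbf D_j=\mathbf D_{ij}$. Therefore
\[
\mathbf A:=\frac8{\pi^2}\sum_{j\text{ odd}}\frac{\mathbf D_j}{j^2}=\frac8{\pi^2}\prod_{\ell\text{ odd prime}}(\mathbf I-\ell^{-2}\mathbf D_\ell)^{-1}
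\quad\text{has inverse}\quad
\frac{\pi^2}8\sum_{j\text{ odd}}\frac{\mu(j)\mathbf D_j}{j^2}.
\]
By \eqref{square}, the affine map $\mathbf x\mapsto(\one+\mathbf{Ax})/2$ carries $\cE_n^\circ$ onto $\cW_N$. So \eqref{circ} shows that \eqref{new} describes $\cW_N$. On the $n$-dimensional subspace $\{x_0=0\}$, each $\mathbf D_\ell$ has a matrix with nonnegative entries. There,
\[
\det(\mathbf I-\ell^{-2}\mathbf D_\ell)^{-1}=\exp\sum_{a\ge1}\frac{\operatorname{tr}\mathbf D_\ell^a}{a\ell^{2a}}\ge1 ,
\]
so the Jacobian of the affine map is at least $(4/\pi^2)^n$.

For (ii), a bounded polyhedron of positive volume with at most $n+1$ facets is a simplex. Its vertices $\mathbf x_i$ lie in $[0,1]^n$. Its volume is $1/(2^nn!)$ times the absolute value of the determinant with rows $(1,2\mathbf x_i-\one)$, and Hadamard's inequality gives the bound.
\end{proof}

\begin{remark}
By \eqref{volS}, \eqref{volC} and Theorem \ref{simplex}, for every $n$,
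\[
\frac{\vol\cS_n}{\vol\cP_n}\le\frac{(\pi^2/2)^n}{n!\,(2n+1)^{(n+1)/2}} .
\]
Already for $d=10$ this is below $2\times10^{-6}$. The new conditions do not subsume \eqref{polya}, since $\mathbf 0\notin\cW_N$.
\end{remark}

The square waves have a second use. They let us turn approximate realizations into volume estimates. With $g$ running over real functions on $\T_L$, put
\[
\cC_L=\{\widehat g:\|g\|_\infty\le1\},\qquad\cD_L=\{\widehat g:\|g\|_1\le1\}.
\]

\begin{lemma}\label{absorb}
Let $L>2n$ be a prime or a power of $2$.
\begin{enumerate}
\item[(i)] If $\cK\supseteq\cW_L$ is bounded and convex, and $0<\delta\le1/2$, then
\[
\vol(\cK+\delta\,\cC_L+\delta^2\cD_L)\le e^{CL\delta\log(1/\delta)}\vol\cK .
\]
\item[(ii)] If $L\ge4n$, then $\widehat\nu\in3\|\nu\|_1\cD_L$ for every signed measure $\nu$ on $\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Multiplication by an odd $j\geq 1$ not divisible by $L$ permutes $\T_L$. Summing over these $j$, let $\mathbf B\psi(\xi)=\sum_jj^{-2}\psi(\xi/j)$. This operator preserves the functions of mean zero, and $\|\mathbf B-\mathbf I\|\le\pi^2/8-1<1/4$ in the maximum norm. Let $\|g\|_\infty\le1$. Then $\psi=\mathbf B^{-1}(g-\int g)$ has mean zero and $\|\psi\|_\infty\le8/3$, so $1+\pi^2\psi/28$ is a probability density. By \eqref{square}, the mean of $\mathbf u(\theta)$ under this density is $\mathbf u_0+\widehat g/7$, where $\mathbf u_0$ is its mean under the uniform law. Hence $\cK$ contains a translate of $\cC_L/7$, and $\cK+2\delta\cC_L$ lies in a translate of $(1+14\delta)\cK$.

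If $\|g\|_1\le\delta^2$, rounding towards zero gives $g=\delta z+g'$, where $\|g'\|_\infty\le\delta$ and $z$ is integer valued with $\sum_\xi|z(\xi)|\le t:=\lfloor\delta L\rfloor$. There are at most $\binom{2L+t}{t}\le(3e/\delta)^{\delta L}$ such $z$. So this many translates of $\cK+2\delta\cC_L$ cover the set in (i), and the bound follows.

(ii) Let $g$ be the restriction to $\T_L$ of $(2K_{2n}-K_n)*\nu$. The kernel has degree less than $2n$, and its Fourier coefficients equal $1$ for $|k|\le n$. Averaging over $\T_L$ integrates trigonometric polynomials of degree less than $L$ exactly. Hence $\widehat g=\widehat\nu$ and $\|g\|_1\le3\|\nu\|_1$.
\end{proof}

\section{An Upper Bound: Sparse Exceedance Sets}

In this section we prove the left inequality in \eqref{main}. We use three standard inequalities, see \cite{AGM}, in which $\mathbf g$ is a standard Gaussian vector in $\R^h$.
\begin{description}
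\item[Urysohn.] A compact convex set $\cK\subset\R^h$ has $(\vol\cK)^{1/h}\le Ch^{-1}\,\E\max_{\mathbf a\in\cK}\mathbf g\cdot\mathbf a$.
\item[Gaussian concentration.] A $\kappa$-Lipschitz function of $\mathbf g$ exceeds its mean by more than $t>0$ with probability at most $e^{-t^2/(2\kappa^2)}$.
\item[Borell.] An affine function $Y$ of a uniform point in a convex body satisfies $\Pr(|Y|>t\,\E|Y|)\le Ce^{-ct}$ for $t>0$.
\end{description}

Let $2h<N\le5h$. For nonempty $S\subseteq\Z/N\Z$ put $\mathbf a(S)=(|S\cap(S+k)|/|S|)_{k=1}^h$. Let $\cK(h,N,p)$ be the set of convex combinations $\sum_Sq_S\mathbf a(S)$ with $\sum_Sq_S|S|\le pN$.

The method of the next proof is not new. The approximation by descent in relative entropy is that of Lee \cite{Lee}. Decomposition into level sets is used for restricted isometries by Haviv and Regev \cite{HR}, and together with entropic descent by Burstein, Iosevich and Krause \cite{BIK}.

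\begin{proposition}\label{width}
There is $c_0>0$ such that, for $p=c_0/(\log N\log\log N)$ and all large $N$,
\[
\vol\cK(h,N,p)\le(20\sqrt h)^{-h}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal F$ be the list of the $2N$ functions $t\mapsto\cos(2\pi\xi t)$ and $t\mapsto\sin(2\pi\xi t)$ on $\Z/N\Z$, where $\xi\in\T_N$. For $\psi\in\mathcal F$ with frequency $\xi$, put $G_\psi=N^{-1/2}\sum_{k\le h}g_k\cos(2\pi k\xi)$. The map $\mathbf g\mapsto(G_\psi)$ is an isometry, and $\E|G_\psi|\le1$. Given $S$, let $\rho=|S|/N$ and let $x_\psi$ be the average of $\psi$ over $S$. Fourier inversion gives
\begin{equation}\label{inv}
\mathbf g\cdot\mathbf a(S)=\sqrt N\,\rho\sum_\psi x_\psi^2G_\psi,\qquad\rho\sum_\psi x_\psi^2=1 .
\end{equation}

\emph{Encoding.} Start with the uniform probability $Q$ on $\Z/N\Z$, and run stages $j=1,2,\ldots$ as follows. As long as some $\psi$ and some sign satisfy $\pm(x_\psi-\E_Q\psi)>2^{-j}$, replace $Q$ by the probability proportional to $e^{\pm2^{-j}\psi}Q$. The relative entropy of the uniform law on $S$ with respect to $Q$ starts at $\log(1/\rho)$. By Hoeffding's lemma, each step changes it by
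\[
\mp2^{-j}x_\psi+\log\E_Qe^{\pm2^{-j}\psi}\le-4^{-j}+4^{-j}/2 .
\]
So the numbers $t_j$ of steps in the stages satisfy $\sum_j4^{-j}t_j\le2\log(1/\rho)$.

Let $x^{(j)}_\psi=\E_Q\psi$ at the end of stage $j$, so that $|x^{(j)}_\psi-x_\psi|\le2^{-j}$. The vector $(x^{(j)}_\psi)$ is determined by a word that lists the signed functions used and marks the end of each stage. The alphabet has $4N+1$ letters, and the length $\ell_j=\sum_{i\le j}(1+t_i)$ of the word satisfies
\begin{equation}\label{len}
\sum_j4^{-j}\ell_j=\frac43\sum_i4^{-i}(1+t_i)\le3\log(e/\rho).
\end{equation}

\emph{A union bound.} Fix $\delta\in(0,1/4]$ and put $H_\psi=G_\psi+3\delta|G_\psi|$. For a fixed $A\subseteq\mathcal F$, the sum $\sum_AH_\psi$ has mean at most $3\delta|A|$ and is $2\sqrt{|A|}$-Lipschitz in $\mathbf g$. By Gaussian concentration and $(u+v)^2\ge4uv$, the inequality
\begin{equation}\label{union}
\sum_{\psi\in A}H_\psi\le4\delta|A|+12\delta^{-1}\ell\log N
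\end{equation}
fails with probability at most $N^{-6\ell}$. Each word gives at most $2N$ nonempty level sets $\{\psi:|x_\psi^{(j)}|\ge\lambda\}$. Thus, outside an event of probability at most $\sum_{\ell\ge1}2N(4N+1)^\ell N^{-6\ell}=O(N^{-4})$, \eqref{union} holds with $\ell=\ell_j$ for all these level sets, all $j$ and all $S$. Assume that it does.

\emph{Summing over levels.} For $\lambda\in(0,1]$ define $j(\lambda)$ by $2^{-j(\lambda)}\le\delta\lambda<2^{1-j(\lambda)}$, and put
\[
A_\lambda=\{\psi:|x_\psi^{(j(\lambda))}|\ge\lambda\},\qquad z_\psi=\int_{\{\lambda\,:\,\psi\in A_\lambda\}}2\lambda\,d\lambda .
\]
The set $A_\lambda$ contains $\psi$ if $|x_\psi|\ge(1+\delta)\lambda$, and does not if $|x_\psi|<(1-\delta)\lambda$. So $(1-\delta)^2z_\psi\le x_\psi^2\le(1+\delta)^2z_\psi$, which gives $x_\psi^2G_\psi\le z_\psi H_\psi$ and $z_\psi\le2x_\psi^2$. The integral of $2\lambda$ over $\{j(\lambda)=j\}$ is at most $3\cdot4^{-j}\delta^{-2}$. Integrating \eqref{union} for $A=A_\lambda$ against $2\lambda\,d\lambda$, and using \eqref{inv} and \eqref{len}, we get
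\[
N^{-1/2}\,\mathbf g\cdot\mathbf a(S)\le8\delta+108\,\delta^{-3}\rho\log(e/\rho)\log N\qquad\text{for all }S .
\]
The function $\rho\log(e/\rho)$ is concave and increasing on $(0,1]$. With $c_0=\delta^4/200$ and $N$ large, it follows that $\mathbf g\cdot\mathbf a\le9\delta\sqrt N$ on $\cK(h,N,p)$.

We always have $\mathbf g\cdot\mathbf a\le\sqrt h\,|\mathbf g|$, so by Cauchy--Schwarz the exceptional event adds $O(1/N)$ to the expected maximum. Urysohn's inequality now bounds the volume by $(C\delta/\sqrt h)^h$. It remains to take $\delta$ small.
\end{proof}

\begin{theorem}\label{upper}
For all large $n$, both $\vol\cP_n/\vol\cE_n$ and $\vol\cP_n^\circ/\vol\cE_n^\circ$ are at most
\[
\exp\Big(-\frac{cn}{\log n\,\log\log n}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Toeplitz case.} Put $h=\lfloor n/4\rfloor$, $D=2h+1$ and $N=4h+1$, and let $p$ be as in Proposition \ref{width}. Let $\mathbf T'$ be the leading $D\times D$ submatrix of $\mathbf T(\ba)$, and let $Y=\one^{\mathsf T}\mathbf T'\one/D$.

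Let $\ba$ be uniform on $\cE_n$. Then $Y=\int K_Df_{2h}\ge0$. The variable $\phi_k$ is symmetric, and $b_k$ depends only on $\phi_1,\ldots,\phi_{k-1}$. Given these, the $k$-th factor of $f_{2h}(\xi)$ therefore has conditional mean at most
\[
\E\frac{1+\phi_k^2}{1-\phi_k^2}=\frac{2I_{n-k-1}}{I_{n-k}}-1=\frac{n-k+1}{n-k}.
\]
So $\E f_{2h}(\xi)\le n/(n-2h)\le2$ for every $\xi$, and $\E Y\le2$. By Borell's inequality, the part of $\cE_n$ where $Y>pN$ has volume at most $Ce^{-cpN}V_n$.

Now let $\ba\in\cP_n$ have $Y\le pN$. Write $\mathbf T'=\sum_S\lambda_S\one_S\one_S^{\mathsf T}$, view each $S\subseteq\{1,\ldots,D\}$ as a subset of $\Z/N\Z$, and put $q_S=\lambda_S|S|/D$. Summing $\mathbf T'$ over its main diagonal, over all entries, and over the $k$-th diagonal gives, respectively,
\[
\sum_Sq_S=1,\qquad\sum_Sq_S|S|=Y,\qquad\sum_Sq_S\mathbf a(S)=\big((1-k/D)\alpha_k\big)_{k=1}^h .
\]
The last vector thus lies in $\cK(h,N,p)$. Since $1-k/D\ge1/2$, Proposition \ref{width} and \eqref{fibre} bound the volume of these $\ba$ by $(10\sqrt h)^{-h}n^{h/2}V_n\le e^{-h}V_n$. Adding the two bounds proves the claim.

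\emph{Circulant case.} Take $h=n$ and $N=2n+1$, and let $y=(1+2\sum_k\alpha_k)/N$. Summing over cyclic diagonals in the same way shows that $\ba\in\cP_n^\circ$ and $y\le p$ imply $\ba\in\cK(n,N,p)$. By \eqref{volC}, this set has volume at most $20^{-n}\vol\cE_n^\circ$. Since $y$ is the barycentric coordinate of the vertex $\one$ of $\cE_n^\circ$, the set $\{y>p\}$ occupies a fraction $(1-p)^n$ of that simplex.
\end{proof}

\section{A Lower Bound: Realizing a Typical Spectrum}

In this section we prove the right inequality in \eqref{main}. Given a spectral density $f$, Lemma \ref{rot} suggests looking for $\bT$ such that $\m\cdot\bT$ has density close to $f$ for most $\m$. We give $\bT$ a density proportional to $\prod_\m f(\m\cdot\bt)$. This works if the factors behave as though they were independent, and we show that they do for a suitable random $f$.

Let $s=\lceil n/(\log n)^3\rceil$ and $\varepsilon_n=n^{-0.45}$. Take the first $n$ partial autocorrelations of a uniform point of $\cE_{n+s}$. They are independent and symmetric, with densities $(1-x^2)^{n+s-k}/I_{n+s-k}$ and variances $\sigma_k^2=1/(2(n+s-k)+3)$. Note that $\sigma_k^2$ increases with $k$, that $\sigma_k^2\le1/s$, and that $\sum_k\sigma_k^2=O(\log\log n)$.

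Now condition on the event $\{\max_k|\phi_k|\le\varepsilon_n\}$. Its complement has probability $O(n^{3/2}e^{-s\varepsilon_n^2})=O(n^{-10})$. The $\phi_k$ remain independent and symmetric, and $\E\phi_k^2=\sigma_k^2+O(n^{-10})$. Throughout this section $f=f_n$ and $\ba=\widehat f$ have this conditional law.

\begin{lemma}\label{entropy}
For large $n$, any measurable set that contains $\ba$ with probability at least $1/2$ has volume at least $V_n\exp(-2n/(\log n)^2)$.
\end{lemma}

\begin{proof}
By Theorem \ref{szego}(i), the density of $\ba$ is at most $2/\prod_{k=1}^nI_{n+s-k}=2V_s/V_{n+s}$. Moreover $V_{n+s}/(V_sV_n)=\prod_{i<s}I_{n+i}/I_i\ge n^{-s}$. So the volume is at least $n^{-s}V_n/4$.
\end{proof}

The next lemma rests on the rotation of the phases $b_k$, a device familiar from the study of independent Verblunsky coefficients, see \cite{KSt}.

\begin{lemma}\label{moment}
Let $G$ be a torus, let $M\le(\log n)^{0.4}$, and let $\chi_1,\ldots,\chi_M:G\to\T$ be continuous homomorphisms such that all $\chi_a$, and all $\chi_a\pm\chi_{a'}$ with $a\ne a'$, are nonzero. Then, uniformly in these data,
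\[
\int_G\Big|\,\E\prod_{a=1}^Mf(\chi_a(\bt))-1\Big|\,d\bt=O(n^{-0.09}).
\]
\end{lemma}

\begin{proof}
Fix $\xi_1,\ldots,\xi_M\in\T$ and write $b_{k,a}=b_k(\xi_a)$. Then $\prod_af(\xi_a)=\prod_kZ_k$, where
\[
Z_k=\prod_a\Big(1+2\sum_{j\ge1}\phi_k^j\operatorname{Re}(b_{k,a}^j)\Big)=1+2\phi_k\sum_a\operatorname{Re}b_{k,a}+\phi_k^2H_k+O(M^3\varepsilon_n^3)
\]
and
\[
H_k=2\operatorname{Re}\Big(\sum_{a\le a'}b_{k,a}b_{k,a'}+\sum_{a<a'}b_{k,a}\overline{b_{k,a'}}\Big).
\]
Let $\bar Z_k=\E(Z_k\mid\phi_1,\ldots,\phi_{k-1})$. Then $\log\bar Z_k=\sigma_k^2H_k+O(M^3\varepsilon_n^3)$, and these errors sum to $O(n^{-0.3})$. The positive variable $\prod_kZ_k/\bar Z_k$ has mean $1$. So any deterministic bound $|\sum_k\sigma_k^2H_k|\le B$ implies
\[
\Big|\log\E\prod_af(\xi_a)\Big|\le B+O(n^{-0.3}).
\]
Since $|H_k|\le2M^2$, we can always take $B=o(\log n)$. The expectation is thus at most $n^{o(1)}$.

Suppose in addition that $\|\xi_a+\xi_{a'}\|\ge n^{-0.1}$ for $a\le a'$, and $\|\xi_a-\xi_{a'}\|\ge n^{-0.1}$ for $a<a'$. Let $y_k$ be any one of the $M^2$ products in $H_k$. The recursion for $b_k$ gives $y_{k+1}=\omega y_k+O(\varepsilon_n)$, where $\omega$ does not depend on $k$ and $|\omega-1|\ge n^{-0.1}$. Summing by parts,
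\[
(\omega-1)\sum_k\sigma_k^2y_k=\sum_k\sigma_k^2(y_{k+1}-y_k)+O\Big(\varepsilon_n\sum_k\sigma_k^2\Big)=O(1/s+\varepsilon_n\log\log n).
\]
So we can take $B=O(n^{-0.3})$, and the expectation is $1+O(n^{-0.3})$.

Finally put $\xi_a=\chi_a(\bt)$. A nonzero homomorphism from a torus to $\T$ is uniformly distributed. Hence the additional assumption fails on a set of measure $O(M^2n^{-0.1})$, which contributes at most $n^{-0.1+o(1)}$ to the integral.
\end{proof}

\begin{theorem}\label{lower}
For all large $n$, $\ \vol\cP_n\ge\vol\cR_n\ge\exp(-n/(\log n)^{1/50})\vol\cE_n$.
\end{theorem}

\begin{proof}
\emph{The frequencies.} Let $r=\lfloor\log\log n/(3\log81)\rfloor$ and $F=[0,1/2)^r$, so that $w_\m=\prod_iv_2(m_i)$. By \eqref{vq}, $w(2\Z^r)=2^{-r}$. For odd $j\ge3$, convexity of $x\mapsto(1+x)^r$ gives
\[
w(j\Z^r\setminus\{\mathbf 0\})=2^{-r}\big((1+j^{-2})^r-1\big)\le9j^{-2}(5/9)^r .
\]
So the non-primitive vectors have total weight $O((5/9)^r)$. Next,
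\[
\sum_av_2(a)^{3/4}=2^{-3/4}+2(2/\pi^2)^{3/4}(1-2^{-3/2})\zeta(3/2)=1.61\ldots<5/3 .
\]
So the vectors with $w_\m<81^{-r}$ have total weight at most $3^{-r}\sum_\m w_\m^{3/4}\le(5/9)^r$. Let $\Lambda$ contain one vector from each pair $\pm\m$ of primitive vectors with $w_\m\ge81^{-r}$. Since $\log(9/5)/(3\log81)>1/23$,
\begin{equation}\label{Lambda}
|\Lambda|\le81^r\le(\log n)^{1/3},\qquad1-w(\Lambda\cup-\Lambda)=o\big((\log n)^{-1/23}\big).
\end{equation}

\emph{The marginals.} Put $\Phi(\bt)=\prod_{\m\in\Lambda}f(\m\cdot\bt)$ on $\T^r$, and fix $\m\in\Lambda$. The image $\nu_\m$ of $\Phi$ under $\bt\mapsto\m\cdot\bt$ has density $fR$, where $R(\xi)$ is the average of the product of the other factors over $\{\m\cdot\bt=\xi\}$. We have $\int f=1$, $\int fR=\int\Phi$, and
\begin{equation}\label{second}
\int fR^2=\int_Gf(\m\cdot\bt)\prod_{\m'\in\Lambda\setminus\{\m\}}f(\m'\cdot\bt)f(\m'\cdot\bt'),
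\end{equation}
where $G=\{(\bt,\bt'):\m\cdot\bt=\m\cdot\bt'\}$. This group is a torus because $\m$ is primitive.

The homomorphisms in \eqref{second} satisfy the hypothesis of Lemma \ref{moment}. For a combination involving only $\bt$ or only $\bt'$, this holds because the vectors of $\Lambda$ are nonzero and distinct up to sign. For $\m'\cdot\bt\pm\m''\cdot\bt'$ with $\m',\m''\ne\m$, take $\bt'=\mathbf 0$ and note that $\m'$ does not vanish on the kernel of $\m$. The lemma applies to $\int\Phi$ as well. Hence $\E\int f(R-1)^2=O(n^{-0.09})$, and Cauchy--Schwarz gives
\[
\E\|\nu_\m-f\|_1=O(n^{-0.045}).
\]

\emph{The volume.} By Markov's inequality, with probability at least $1/2$ we have $\|\nu_\m-f\|_1\le n^{-0.04}$ for all $\m\in\Lambda$. Fix such an $f$. Then $|\int\Phi-1|\le n^{-0.04}$. Let $\bT$ have density $\Phi/\int\Phi$, and let $\nu$ be the measure of Lemma \ref{rot}. As $f$ is even, the law of $\m\cdot\bT$ is within $2n^{-0.04}$ of $f$ for all $\m\in\Lambda\cup-\Lambda$. By \eqref{Lambda}, $\|\nu-f\|_1\le\delta^2/3$ for large $n$, where $\delta=(\log n)^{-1/46}$.

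Let $L\in[4n,8n)$ be a power of $2$. Lemma \ref{absorb}(ii) shows that $\ba\in\cR_n+\delta^2\cD_L$ with probability at least $1/2$. Lemmas \ref{entropy} and \ref{absorb}(i) then give
\[
V_n\,e^{-2n/(\log n)^2}\le e^{Cn\delta\log(1/\delta)}\vol\cR_n ,
\]
which proves the theorem.
\end{proof}

Theorems \ref{upper} and \ref{lower} together are \eqref{main}. We can now answer the question of \cite{ST}.

\begin{corollary}\label{answer}
With $\Delta_n=o(n)$ as in \eqref{main},
\[
\log\frac{\vol\cS_n}{\vol\cP_n}=\frac n2\log\frac{e^3}{\pi n^3}+\Delta_n+O(\log n).
\]
For large $n$, the conditions \eqref{new} capture at least a fraction $4^{-n}$ of $\vol\cP_n$, and no system of $d$ sufficient linear inequalities captures more than a fraction $2^{-n}$.
\end{corollary}

\begin{proof}
The formula follows from \eqref{volS} and \eqref{volE}. By Theorem \ref{lower}, $(\vol\cP_n)^{1/n}\sim\sqrt{\pi e/n}$. Divide the two bounds of Theorem \ref{simplex} by $\vol\cP_n$ and take $n$-th roots. The limits are $\frac4{\pi^2}\sqrt{e/(2\pi)}=0.266\ldots$ and $\frac12\sqrt{e/\pi}=0.465\ldots$
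\end{proof}

Theorem \ref{upper} is not explained by the nonnegativity of the entries, nor by any other condition on small submatrices.

\begin{corollary}\label{local}
Let $\mathcal N_n\supseteq\cP_n$ be the set of $\ba\in\cE_n$ such that every principal submatrix of $\mathbf T(\ba)$ of order at most $n^{1/25}$ is a TDM. For large $n$,
\[
\frac{\vol\cP_n}{\vol\mathcal N_n}\le\exp\Big(-\frac{cn}{\log n\,\log\log n}\Big).
\]
\end{corollary}

\begin{proof}
Lemma \ref{moment} with $G=\T^2$ gives, for $1\le k\le n$,
\[
\E\alpha_k^2=\iint\cos(2\pi k\xi)\cos(2\pi k\xi')\big(\E f(\xi)f(\xi')-1\big)\,d\xi\,d\xi'=O(n^{-0.09}).
\]
The conditioning changes probabilities by $O(n^{-10})$, so the same bound holds for a uniform point of $\cE_{n+s}$. Borell's inequality and a union bound show that $\max_{k\le n}|\alpha_k|\le t:=n^{-0.044}$ with probability $1-o(1)$, under either law.

For such $\ba$, the point $(1-2t)\ba+2t\one$ lies in $\cE_n\cap[0,3t]^n$. Its principal submatrices of order at most $n^{1/25}$ are nonnegative and diagonally dominant. They are TDMs by Theorem \ref{ehw}, using only sets with $|S|\le2$. By Lemma \ref{entropy},
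\[
\vol\mathcal N_n\ge(1-2t)^nV_ne^{-2n/(\log n)^2}\ge V_ne^{-3n/(\log n)^2}.
\]
Now apply Theorem \ref{upper}.
\end{proof}

\begin{remark}
Let $(X_t)$ be as in the definition of $\cR_n$, let $p=\Pr(X_0=1)$, and let $U$ be an independent standard uniform variable. The stationary process $X_tpU+(1-X_t)(p+(1-p)U)$ has uniform margins, and its tail dependence coefficient at lag $k$ is $\Pr(X_k=1\mid X_0=1)$. So \eqref{main} remains true if we count only those Toeplitz TDMs that arise from stationary processes indexed by $\Z$.
\end{remark}

\section{The Sharp Exponent for Circulant Matrices}

In this section we match Theorem \ref{upper} in the periodic case. Section 5 treated all non-primitive and all light frequencies as error. We now keep most of them, and steer them away from the places where the target spectrum is small. The remaining frequencies then fill in the difference.

\begin{theorem}\label{sharp}
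As $n\to\infty$ with $N=2n+1$ prime,
\[
\frac{\vol\cP_n^\circ}{\vol\cE_n^\circ}=\exp\Big(-\frac{n}{(\log n)^{1+o(1)}}\Big).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{upper}, only the lower bound is needed. Fix $\varepsilon\in(0,1/10)$ and put $\gamma=1/2+\varepsilon/12$. Constants below may depend on $\varepsilon$, and $N$ is large.

\emph{The frequencies.} By \eqref{vq} there is $C_\gamma\ge2$ with $\sum_av_q(a)^\gamma\le C_\gamma q^{1-\gamma}$ for all $q$. Fix $J\geq 2$ with $C_\gamma^{J-1}\le(J!)^{\varepsilon/4}$. Take
\[
F=\prod_{q=2}^J[0,1/q)^k,\qquad r=k(J-1),\qquad p=(J!)^{-k},
\]
where $k$ is the largest integer with $p\ge(\log N)^{-1+2\varepsilon}$. Then
\[
2^r\le p^{-\varepsilon/4},\qquad A:=\sum_\m w_\m^\gamma\le p^{\gamma-1-\varepsilon/4}.
\]
Call $\m$ \emph{full} if it has a nonzero entry in each of the $J-1$ blocks of $k$ coordinates. Since $v_j$ vanishes at the nonzero multiples of $j$, a full $\m$ has $w_{j\m}=0$ for $2\le j\le J$. The vectors that are not full have total weight at most $J2^{-k}=o(1)$.

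Let $\Pi$ contain one vector from each pair $\pm\m$ of primitive vectors. For $\m\in\Pi$ put $W_\m=2\sum_{j=1}^Jw_{j\m}$. Then $\sum_\Pi W_\m^\gamma\le A$, so the $W_\m$ smaller than $t$ sum to at most $At^{1-\gamma}$. This is $o(1)$ for $t=p^{1+\varepsilon}$, and at most $p$ for $t=p^4$. Define
\[
\Lambda_1=\{\m\in\Pi:\m\text{ full},\ W_\m\ge p^{1+\varepsilon}\},\qquad\Lambda_2=\{\m\in\Pi\setminus\Lambda_1:W_\m\ge p^4\}.
\]
Then $|\Lambda_1|\le p^{-1-\varepsilon}$, $|\Lambda_1\cup\Lambda_2|\le p^{-4}$, and $\tau:=\sum_{\Lambda_2}W_\m=o(1)$. By \eqref{vq}, the vectors in $\Lambda_1\cup\Lambda_2$ have entries $O(p^{-2})$. For $j>J$, \eqref{vq} also gives
\[
w(j\Z^r\setminus\{\mathbf 0\})\le p\big((1+J^2/j^2)^r-1\big)\le p\,2^rJ^2/j^2 .
\]
Therefore $\eta:=1-\sum_{\Lambda_1\cup\Lambda_2}W_\m=O(p^{1-\varepsilon/4})$.

List $\Lambda_2$ in decreasing order of $W_\m$, and let $\tau_\m$ be the sum of $W$ over $\m$ and the vectors after it. The rank of $\m$ in the list is at most $AW_\m^{-\gamma}$. Hence
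\begin{equation}\label{cost}
\sum_{\Lambda_2}\tau_\m=\sum_{\Lambda_2}\operatorname{rank}(\m)\,W_\m\le A\sum_{\Lambda_2}W_\m^{1-\gamma}\le A^2p^{4(1-2\gamma)}\le p^{-1-\varepsilon}.
\end{equation}

\emph{The target.} Let $K=\log(1/p)$, and let $E_0,\ldots,E_n$ be independent standard exponential variables conditioned to be at most $K$. Define $f$ on $\T_N$ by $f(0)=2E_0/\E E_0$ and $f(\pm l/N)=E_l/\E E_0$ for $1\le l\le n$. Then $f\le3K$. The point $\ba=\widehat f/\int f$ has barycentric coordinates $E_l/\sum_iE_i$ in $\cE_n^\circ$. Without the conditioning it would be uniform. So any set containing $\ba$ with probability at least $1/2$ has volume at least
\begin{equation}\label{half}
\tfrac12(1-p)^{n+1}\vol\cE_n^\circ .
\end{equation}

\emph{Splitting the target.} For $\m\in\Lambda_2$ let $\kappa_\m=\Pr(f(1/N)\ge2\tau_\m)^J$, so that $\kappa_\m\ge e^{-C\tau_\m}\ge1/2$. Put $\varphi_\m(\xi)=1/\kappa_\m$ if $f(j\xi)\ge2\tau_\m$ for all $1\le j\le J$, and $\varphi_\m(\xi)=0$ otherwise. Then
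\[
g(\xi):=\sum_{\m\in\Lambda_2}\sum_{j=1}^J2w_{j\m}\varphi_\m(\xi/j)\le2\sum_{\m\in\Lambda_2:\ \tau_\m\le f(\xi)/2}W_\m\le f(\xi).
\]
The last step holds because the sum runs over a final segment of the list. For $\m\in\Lambda_1$ put $\varphi_\m=(f-g)/(1-\tau)$, and for all remaining $\m\in\Pi$ put $\varphi_\m=1$.

Each $\varphi_\m$ is even and takes values in $[0,4K]$. For $\xi\ne0$, the variable $\varphi_\m(\xi)$ has mean $1$ and depends only on the values $f(a\xi/b)$ with $1\le a,b\le J$. By \eqref{cost}, and since $p^{-1-\varepsilon}\le(\log N)^{1-\varepsilon}$,
\begin{equation}\label{sup}
\prod_{\m\in\Pi}\max(1,\|\varphi_\m\|_\infty)\le(4Ke^C)^{p^{-1-\varepsilon}}=N^{o(1)}.
\end{equation}

\emph{The marginals.} Put $\Phi(\bt)=\prod_{\m\in\Lambda_1\cup\Lambda_2}\varphi_\m(\m\cdot\bt)$ on $\T_N^r$, and let $\nu_\m$ be its image under $\bt\mapsto\m\cdot\bt$. Let $\mathcal B$ be the set of nonzero integer vectors with entries at most $N^{1/4}$ in absolute value. Two distinct vectors of $\Pi\cap\mathcal B$ have a nonzero $2\times2$ minor of absolute value less than $N$. They are therefore linearly independent modulo $N$.

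For $\m\in\Pi\cap\mathcal B$ write $\nu_\m=\varphi_\m R$ as in the proof of Theorem \ref{lower}. As in \eqref{second}, for $i=0,1,2$ the integral $\int\varphi_\m R^i$ is an average, over a vector space modulo $N$, of a product of $O(p^{-4})$ functions $\varphi_{\m'}$. Their arguments are nonzero linear forms, no two proportional, by the same check as there. Outside a fraction $O(p^{-8}/N)$ of the space, all arguments are nonzero, and no two of them satisfy $a\xi/b=\pm a'\xi'/b'$ with $1\le a,b,a',b'\le J$. At such points the factors are independent, so their product has mean $1$. At the other points we use \eqref{sup}. This gives $|\E\int\varphi_\m R^i-1|\le N^{-1+o(1)}$, and by Cauchy--Schwarz,
\begin{equation}\label{marg}
\E\|\nu_\m-\varphi_\m\|_1\le N^{-1/2+o(1)}
\end{equation}
uniformly in $\m$. Setting $\varphi_{j\m}(\xi)=\varphi_\m(\xi/j)$ extends \eqref{marg} to all of $\mathcal B$. Applying it to a vector with $\varphi_\m=1$ gives $\E|\int\Phi-1|\le N^{-1/2+o(1)}$.

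\emph{The volume.} In the sum $\sum_{\mathcal B}w_\m\varphi_\m$, the vectors $\pm j\m$ with $\m\in\Lambda_2$ and $j\le J$ contribute $g$. Those with $\m\in\Lambda_1$ and $j\le J$ contribute $(1-\tau-\eta)(f-g)/(1-\tau)$, because only $j=1$ carries weight. The rest have total weight at most $\eta$. So the sum is within $4K\eta$ of $f$ at every point. The nonzero vectors outside $\mathcal B$ have total weight $O(rN^{-1/4})$, by \eqref{vq}.

With probability $1-o(1)$, each of $\sum_{\mathcal B}w_\m\|\nu_\m-\varphi_\m\|_1$, $|\int\Phi-1|$ and $|\int f-1|$ is at most $N^{-1/4}$. On this event apply Lemma \ref{rot}, with $\bT$ of density $\Phi/\int\Phi$. The resulting measure, with the term $\m=\mathbf 0$ removed, differs from $f/\int f$ by a function bounded by $4K\eta$ plus one of $\|\cdot\|_1$-norm $O(rN^{-1/4})$. The term $\m=\mathbf 0$ contributes $p\one$ to $\widehat\nu$. So with $\delta=p^{1-\varepsilon/2}$,
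\[
\ba+p\one\in\cP_n^\circ+\delta\,\cC_N+\delta^2\cD_N .
\]
By \eqref{half} and Lemma \ref{absorb}(i),
\[
\log\frac{\vol\cE_n^\circ}{\vol\cP_n^\circ}\le Cn\delta\log(1/\delta)\le\frac{n}{(\log n)^{1-3\varepsilon}} .
\]
As $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

\section{Conclusion and Discussion}

We have determined the volume of the polytope of Toeplitz TDMs up to a factor $e^{o(n)}$, and with it the ratio asked for in \cite{ST}. Measured by the $n$-th root of the volume, the P\'olya-type conditions fall short by a factor of order $n^{3/2}$. The square-wave conditions fall short by a constant factor, as every system of $d$ sufficient linear inequalities must. Positive semidefiniteness overshoots by a factor that tends to $1$, but only at a logarithmic rate. The results of \cite{FSS} and \cite{JNS} show that the TDM polytope is complicated in the worst case. Corollary \ref{local} adds a statement about the typical case: almost every large Toeplitz matrix that passes the semidefinite test and all the small local tests is not a TDM.

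Some limitations should be noted. Volume gives little weight to the smoothly decaying sequences common in applications, so our results are compatible with the usefulness of \eqref{polya} reported in \cite{ST}. Theorem \ref{simplex} holds in every dimension, but the theorems of sections 4 to 6 are asymptotic, and their proofs require very large $n$.

For Toeplitz matrices we have not found the exact power of $\log n$ in $\Delta_n$, and the value $1/50$ was not optimized. The proof of Theorem \ref{sharp} uses that a typical circulant spectrum is below $t$ only on a set of measure $O(t)$, and we have no such property for the densities of section 5. It would be interesting to know whether the exponent $1$ persists for Toeplitz matrices.

\end{document}
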